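# The Step Size and Damping Range of a Second Order Dynamical System for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the second order dynamical system of Vinh, Tran and Vuong for $\delta$-strongly pseudo-monotone equilibrium problems with Lipschitz-type constant $L$. Their convergence theorem requires a step size $\lambda<4\delta/L^2$ and $m<1/2$, where $m$ is the limit of the relaxation coefficient divided by the squared damping. We assume that $L\ge4\delta$, that both coefficients have positive limits, and that $f(x,y)+f(y,x)=o(\|x-y\|)$ as $y\to x$. We then prove global exponential stability whenever $\lambda L<1/2$ and
$$\lambda L^2(m+\lambda L)<\delta(1-2\lambda L)^2 .$$
This admits step sizes of order $\sqrt{\delta/L^3}$ and, for small steps, arbitrarily weak damping. For constant coefficients and $L\ge200\delta$, two planar examples show that the condition is necessary up to an absolute factor. The damping threshold and the rate are asymptotically exact when $\delta/L\to0$ and $\lambda^2L^3/\delta\to0$.

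**Keywords** Equilibrium problem · Dynamical system · Strong pseudo-monotonicity · Gap function · Exponential stability

**Mathematics Subject Classification** 47J20 · 49J40 · 34D23

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The bifunction $f:H\times H\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second argument. The equilibrium problem $EP(f,C)$ of [3] asks for $x^*\in C$ with
$$f(x^*,y)\ge0\quad\forall y\in C.$$
Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$. Saddle point problems and Nash games also fit this model.

For each $\lambda>0$, the solutions are the fixed points of
$$\psi_\lambda(x)=\operatorname{argmin}_{y\in C}\Big\{\lambda f(x,y)+\tfrac12\|y-x\|^2\Big\}.\tag{1}$$
The first order system
$$\dot x(t)=\psi_\lambda(x(t))-x(t)\tag{2}$$
was studied for strongly pseudo-monotone variational inequalities in [6, 8] and for equilibrium problems in [13]. Following [4, 12], Vinh, Tran and Vuong [11] introduced the second order system
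$$\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\big(x(t)-\psi_\lambda(x(t))\big)=0,\qquad x(0)=x_0,\quad\dot x(0)=v_0.\tag{3}$$
For a $\delta$-strongly pseudo-monotone $f$ with Lipschitz-type constant $L$, their analysis rests on the inequality
$$\langle x-\psi_\lambda(x),x-x^*\rangle\ge\Big(1-\frac{\lambda L^2}{4\delta}\Big)\|x-\psi_\lambda(x)\|^2.\tag{4}$$
Their main result [11, Theorem 2] gives exponential convergence. Its hypotheses force $\alpha,\beta$ to have positive limits $\alpha_\infty,\beta_\infty$, with
$$\lambda<\frac{4\delta}{L^2},\qquad m:=\frac{\beta_\infty}{\alpha_\infty^2}\le\frac12\Big(1-\frac{\lambda L^2}{4\delta}\Big).\tag{5}$$
Later work on third order [7] and stochastic [10] systems also treats strongly pseudo-monotone problems through the quasi-cocoercivity expressed by (4). This inequality gives nothing once $\lambda\ge4\delta/L^2$.

We show that both restrictions in (5) can be relaxed. Suppose that $L\ge4\delta$, that $\alpha,\beta$ have positive limits, and that $f(x,y)+f(y,x)=o(\|x-y\|)$ as $y\to x$. The last property is not assumed in [11, Theorem 2], but it follows from the condition on $f$ used in [11] to ensure that trajectories exist. Theorem 1 gives global exponential stability if
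$$\lambda L<\frac12\qquad\text{and}\qquad\delta_0:=\frac{\lambda L^2(m+\lambda L)}{(1-2\lambda L)^2}<\delta.\tag{6}$$
This improves on [11] in three ways.

- **Step size.** The admissible order grows from $\delta/L^2$ to $\sqrt{\delta/L^3}$, also for (2). This order is optimal: if $L\ge200\delta$ and $\lambda\ge8\sqrt{\delta/L^3}$, no choice of $\alpha,\beta$ guarantees convergence (Theorem 2).
- **Damping.** The ratio $m$ may approach $\delta/(\lambda L^2)$, which is unbounded as $\lambda\to0$. This threshold is asymptotically exact when $\delta/L\to0$ and $\lambda^2L^3/\delta\to0$ (Corollary 2).
- **Rate.** The proof in [11] gives an exponent at most $(\lambda\delta)^2\beta_\infty/\alpha_\infty$. Ours is $\lambda(\delta-\delta_0)\beta_\infty/\alpha_\infty$ up to a factor $1+O(\sqrt{\delta/L})$. It is asymptotically exact in the same limit, if $m$ stays below a fixed fraction of its threshold.

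Several ingredients are borrowed. Regularized gap functions are due to Fukushima [5], and Mastroeni [9] extended them to equilibrium problems. They have been used in Lyapunov functions for monotone projected dynamics; see [14]. Pairing convexity with an exponential average is the idea behind Zames–Falb multipliers [15]. The separate treatment of potential forces and the use of a rotation to test damping conditions appear in [2]. What we add is a gap function evaluated at an auxiliary feasible curve that runs slightly ahead of the trajectory, together with the example of Theorem 2.

Section 2 fixes the assumptions, and Section 3 studies the gap function. Convergence is proved in Section 4 and sharpness in Section 5.

## 2 Preliminaries

**Definition 1** The bifunction $f$

(a) is *$\delta$-strongly pseudo-monotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\delta\|x-y\|^2$;

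(b) satisfies the *Lipschitz-type condition* with constant $L$ if
$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|\|y-z\|\quad\forall x,y,z\in H;\tag{7}$$

(c) satisfies *Antipin's condition* [1] with constant $L$ if
$$|f(x,y)-f(x,z)-f(\tilde x,y)+f(\tilde x,z)|\le L\|x-\tilde x\|\|y-z\|\quad\forall x,\tilde x,y,z\in H.\tag{8}$$

Taking $\tilde x=y$ shows that (8) implies (7). We use the following assumptions, with $\delta,L>0$.

**(A1)** $f$ is $\delta$-strongly pseudo-monotone on $C$, and $EP(f,C)$ has a solution $x^*$.

**(A2)** $f$ satisfies (7).

**(A3)** For every $x\in H$, $f(x,y)+f(y,x)=o(\|x-y\|)$ as $y\to x$.

*Remark 1* (i) Assumptions (A1) and (A2) are those of [11, Theorem 2]. From (A1) we only use that $f(y,x^*)\le-\delta\|y-x^*\|^2$ for $y\in C$.

(ii) Assumption (A3) contributes no constant to our results. It holds if (8) holds with any constant, as one sees by taking $z=x$ and $\tilde x=y$. It therefore covers all Lipschitz variational inequalities. It also holds if $f$ is Fréchet differentiable at the points of the diagonal. Since (7) gives $f(x,y)+f(y,x)\ge-L\|x-y\|^2$, it follows from (A2) when $f$ is monotone on $H$.

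Each $f(x,\cdot)$ is finite, convex and lower semicontinuous, hence locally Lipschitz.

For a continuous real function $\phi$, we write $\phi'\le G$ if $\phi(s_2)-\phi(s_1)\le\int_{s_1}^{s_2}G$ whenever $s_1\le s_2$. By the monotonicity theorem for Dini derivatives, this holds if $G$ is continuous and the upper right derivative satisfies $D^+\phi\le G$ everywhere. The same theorem shows that $\phi'\le-c\phi$ makes $e^{cs}\phi(s)$ nonincreasing.

## 3 A gap function for the dynamical system

**Definition 2** A *strong global solution* of (3) is a curve $x:[0,\infty)\to H$ with the prescribed initial data such that $x,\dot x$ are locally absolutely continuous and the equation holds almost everywhere.

Such a solution exists and is unique if $\alpha,\beta\ge0$ are locally integrable and (8) holds with some constant [11, Theorem 1 and Proposition 1]. Our estimates apply to every strong global solution.

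In Sections 3 and 4 we assume (A1)–(A3). In the proofs we translate the problem so that $x^*=0$. We put
$$\varepsilon=\lambda L,\qquad\nu=\lambda\delta,\qquad\Delta(x;a,b)=\lambda\big(f(x,a)-f(x,b)\big).$$
Given $x\in H$, we always write $z=\psi_\lambda(x)$ and $u=x-z$. The first lemma is the optimality condition for (1).

**Lemma 1** ([11, Lemma 1]) *For all $x\in H$ and $y\in C$,*
$$\Delta(x;y,z)\ge\langle u,y-z\rangle.\tag{9}$$

**Lemma 2** *For all $x,\tilde x,a,b\in H$ and $y\in C$,*
$$\Delta(x;y,0)\ge\nu\|y\|^2-\varepsilon\|x-y\|\|y\|,\tag{10}$$
$$\nu\|z\|^2-\varepsilon\|u\|\|z\|\le\Delta(x;z,0)\le\langle u,z\rangle,\tag{11}$$
$$\Delta(\tilde x;a,b)-\Delta(x;a,b)\le\lambda\big(f(x,\tilde x)+f(\tilde x,x)\big)+\varepsilon\|\tilde x-x\|\big(\|x-a\|+\|\tilde x-b\|\big).\tag{12}$$
*Moreover, $\Delta$ is jointly continuous and $\psi_\lambda$ is continuous.*

*Proof* Inequality (10) follows from (7) for the triple $(x,y,0)$ and from $f(y,0)\le-\delta\|y\|^2$. Taking $y=z$ in (10) and $y=0$ in (9) gives (11). Adding (7) for the triples $(\tilde x,x,a)$ and $(x,\tilde x,b)$ gives (12).

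Exchanging $a$ and $b$ in (12) gives a corresponding lower bound. Thus, by (A3), $\Delta(\tilde x;\cdot,\cdot)\to\Delta(x;\cdot,\cdot)$ uniformly on bounded sets as $\tilde x\to x$. Hence $\Delta$ is jointly continuous.

Let $\tilde z=\psi_\lambda(\tilde x)$. Two applications of (9) yield
$$\|\tilde z-z\|^2\le\langle\tilde x-x,\tilde z-z\rangle+\Delta(\tilde x;z,\tilde z)-\Delta(x;z,\tilde z).$$
By (12) and (A3), the right side is at most $o(1)(1+\|\tilde z-z\|)$ as $\tilde x\to x$. Therefore $\tilde z\to z$. ∎

For $x\in H$ and $\xi\in C$, define
$$\Gamma(x,\xi)=\max_{y\in C}\Big\{\Delta(x;\xi,y)-\tfrac12\|x-y\|^2\Big\}=\Delta(x;\xi,z)-\tfrac12\|u\|^2,\tag{13}$$
and
$$M(x)=-\Gamma(x,0)=\Delta(x;z,0)+\tfrac12\|u\|^2.$$
For $x\in C$, $\Gamma(x,x)$ is $\lambda$ times the regularized gap function. The second argument is useful because trajectories of (3) may leave $C$, while pseudo-monotonicity is available only on $C$.

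**Proposition 1** *Let $x(\cdot)$ be a $C^1$ curve and $v=x'$. Then*
$$M(x)'\le\langle u,v\rangle+\varepsilon\|v\|(\|u\|+\|x\|).\tag{14}$$
*If $\ell>0$ and $\xi(\cdot)$ is a curve in $C$ with $\ell\xi'=z-\xi$, then*
$$\ell\,\Gamma(x,\xi)'\le\langle u,z\rangle-\Delta(x;\xi,0)-\ell\langle u,v\rangle+\ell\varepsilon\|v\|(\|x-\xi\|+\|u\|).\tag{15}$$

*Proof* By Lemma 2, the functions $M(x)$, $\Gamma(x,\xi)$ and both right sides are continuous. So it suffices to bound upper right derivatives. A subscript $h$ denotes evaluation at time $s+h$, with $h>0$.

Since $M(x_h)$ is a minimum over $C$ and $z\in C$,
$$M(x_h)-M(x)\le\Delta(x_h;z,0)-\Delta(x;z,0)+\tfrac12\|x_h-z\|^2-\tfrac12\|x-z\|^2.$$
Divide by $h$ and use (12) and (A3) to obtain (14).

Next, using $y=z_h$ in the maximum defining $\Gamma(x,\xi)$ gives
$$\begin{aligned}\Gamma(x_h,\xi_h)-\Gamma(x,\xi)\le{}&\big[\Delta(x_h;\xi_h,z_h)-\Delta(x;\xi_h,z_h)\big]+\Delta(x;\xi_h,\xi)\\&-\tfrac12\big[\|x_h-z_h\|^2-\|x-z_h\|^2\big].\end{aligned}$$
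Divide by $h$ and let $h\downarrow0$, so that $z_h\to z$. By (12) and (A3), the first term contributes at most $\varepsilon\|v\|(\|x-\xi\|+\|u\|)$. The third contributes $-\langle u,v\rangle$. The second tends to the directional derivative of $\lambda f(x,\cdot)$ at $\xi$ in the direction $(z-\xi)/\ell$. By convexity and (11), this derivative is at most
$$\ell^{-1}\Delta(x;z,\xi)\le\ell^{-1}\big(\langle u,z\rangle-\Delta(x;\xi,0)\big).$$
This proves (15). ∎

## 4 Global exponential convergence

The parameters are subject to two conditions.

**(B1)** $\alpha,\beta:[0,\infty)\to[0,\infty)$ are locally integrable and have limits $\alpha_\infty,\beta_\infty\in(0,\infty)$.

**(B2)** $L\ge4\delta$, and (6) holds with $m=\beta_\infty/\alpha_\infty^2$.

Let $x$ be a strong global solution of (3). We use the time $s=(\beta_\infty/\alpha_\infty)t$, denote $d/ds$ by a prime, and put $v=x'$ and $q=u+v$. Then (3) becomes
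$$mv'=p-q,\qquad p=\Big(1-\frac{\alpha}{\alpha_\infty}\Big)v+\Big(1-\frac{\beta}{\beta_\infty}\Big)u.\tag{16}$$
Thus $\|p\|\le\eta(s)(\|u\|+\|v\|)$, where $\eta(s)\to0$ and $\eta$ depends only on $\alpha,\beta$. Set
$$\tau=\sqrt{\delta/L},\qquad\bar\varepsilon=\frac{\varepsilon}{1-2\varepsilon},\qquad\nu_0=\lambda(\delta-\delta_0),\qquad\nu_1=(1-\tau)\nu_0,$$
$$k=m+\varepsilon+\varepsilon^2+\frac{\nu_0}{\tau}.$$
Condition (6) says that $(m+\varepsilon)\bar\varepsilon^2=\nu-\nu_0<\nu=\varepsilon\tau^2$. Consequently,
$$\varepsilon\le\bar\varepsilon\le\tau\le\tfrac12,\qquad\max\{m\bar\varepsilon,\ \nu,\ m\nu\}\le\tau^2,\qquad k\varepsilon^2\le\nu-\nu_1.\tag{17}$$
The last inequality follows from $k\varepsilon^2\le(m+\varepsilon)\bar\varepsilon^2+\tau\nu_0$. Also, (11) gives $\|u\|^2\le\langle u,x\rangle+\varepsilon\|u\|(\|x\|+\|u\|)$, so $\|u\|\le3\|x\|$.

Below, $K$ denotes absolute constants and $K_1$ denotes constants depending only on $\delta,L,\lambda,m$. Both may change from line to line.

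**Proposition 2** *Assume (A1)–(A3), (B1) and (B2). For every $s_0\ge0$ there are continuous functions $V,\mathcal N:[s_0,\infty)\to[0,\infty)$ such that*

(a) $V\ge\frac12\|x+mv\|^2+\frac{m^2}2\|v\|^2$ *and* $V(s_0)\le K_1(\|x(s_0)\|^2+\|v(s_0)\|^2)$;

(b) $V'\le-(1-K_1\eta)\mathcal N$;

(c) $2\nu_1V\le(1+K\tau)\mathcal N$.

*Proof* For $\mu\ge0$ and a $C^1$ curve $a$, let
$$E_\mu(a)=\tfrac12\|a\|^2+m\langle a,v\rangle+\mu m\|v\|^2.$$
The lower bound required in (a) equals $E_m(x)$. By (16), almost everywhere,
$$E_\mu(a)'=\langle a+mv,a'\rangle+\langle a+2\mu v,p-q\rangle.\tag{18}$$
In particular,
$$E_\mu(x)'=m\|v\|^2-\langle u,z\rangle-\|u\|^2-2\mu\langle v,q\rangle+\langle p,x+2\mu v\rangle.\tag{19}$$

In each of three cases we construct $V$ satisfying (a), curves $y,\omega$ and a function $\mathcal D\ge0$ such that
$$V'\le-\nu_1\|y\|^2-\mathcal D+\langle p,\omega\rangle.\tag{20}$$
With $Y=\tau\mathcal D/\nu_1$ and $Z=\tau\|y\|+\sqrt Y$, we also show that
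$$V\le\tfrac12\|y\|^2+K(\|y\|Z+Z^2),\qquad\|u\|+\|v\|+\|\omega\|\le K_1(\|y\|+Z).\tag{21}$$

These estimates suffice. Indeed, put $\mathcal N=\nu_1\|y\|^2+\mathcal D=\nu_1(\|y\|^2+Y/\tau)$. The second part of (21) gives $|\langle p,\omega\rangle|\le K_1\eta\mathcal N$, hence (b). The first part gives (c), because
$$\|y\|Z+Z^2\le3\tau\|y\|^2+\|y\|\sqrt Y+2Y,\qquad K\|y\|\sqrt Y\le K^2\tau\|y\|^2+\frac{Y}{4\tau}.$$

*Case 1: $k<1/2$.* Put
$$\ell=1-2k\in(0,1),\qquad c=\frac1{2k-m},\qquad j=kc\in[\tfrac12,1].$$
Let $\xi$ solve $\ell\xi'=z-\xi$ with $\xi(s_0)=0$. Then $\xi(s)$ is an average of $0\in C$ and past values of $z$, so $\xi(s)\in C$. Define $r=x-\xi$, $w=r+2kv$, and
$$V=\ell\,\Gamma(x,\xi)+E_k(x)+c\ell E_k(r).$$

Taking $y=\xi$ in (13) gives $\Gamma(x,\xi)\ge-\frac12\|r\|^2$. Minimizing over $v$ gives $cE_k(r)\ge\|r\|^2/(4k)\ge\frac12\|r\|^2$. Hence $V\ge E_k(x)\ge E_m(x)$. At $s_0$ we have $r=x$, and $\Gamma(x,0)\le\varepsilon\|u\|\|z\|$ by (11). This proves (a).

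Since $\ell r'=q-w$ and $r+mv=w-v/c$, formula (18) gives
$$c\ell E_k(r)'=2j\langle w,q\rangle-c\|w\|^2-\langle v,q\rangle+\langle v,w\rangle+c\ell\langle p,w\rangle.$$
Add this to (15) and to (19) with $\mu=k$, and use the identity
$$\|u\|^2+\ell\langle u,v\rangle+(1+2k)\langle v,q\rangle=\|q\|^2+2k\|v\|^2.$$
With $\omega=x+2kv+c\ell w$, the result is
$$\begin{aligned}V'\le{}&-\Delta(x;\xi,0)-(2k-m)\|v\|^2-\|q\|^2+\langle v,w\rangle+2j\langle w,q\rangle-c\|w\|^2\\&+\ell\varepsilon\|v\|(\|r\|+\|u\|)+\langle p,\omega\rangle.\end{aligned}\tag{22}$$

By (10), Young's inequality and (17),
$$R:=\Delta(x;\xi,0)+\frac{\|r\|^2}{4k}-\nu_1\|\xi\|^2\ge(\nu-k\varepsilon^2-\nu_1)\|\xi\|^2\ge0.$$
Expanding $r=w-2kv$, we get
$$-\Delta(x;\xi,0)=-R-\nu_1\|\xi\|^2+\frac{\|w\|^2}{4k}-\langle v,w\rangle+k\|v\|^2.$$
Next, $\|r\|+\|u\|\le(1+2k)\|v\|+\|w\|+\|q\|$ and $\ell(1+2k)\le1$. Therefore
$$\ell\varepsilon\|v\|(\|r\|+\|u\|)\le(\varepsilon+\varepsilon^2)\|v\|^2+\frac{\ell^2}4(\|w\|+\|q\|)^2.$$
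Finally, $1/k=2/(1-\ell)\ge2(1+4\ell^2)$, because $(1-\ell)(1+4\ell^2)=1-\ell(1-2\ell)^2$. Substituting these relations into (22) yields
$$V'\le-\nu_1\|\xi\|^2-R-\frac{\nu_0}{\tau}\|v\|^2-Q(\|w\|,\|q\|)+\langle p,\omega\rangle,$$
where
$$Q(a,b)=(2j-\tfrac12)(1+4\ell^2)a^2-2jab+b^2-\tfrac{\ell^2}4(a+b)^2.$$
This form is affine in $j$ and affine in $\ell^2$. At the corners of the rectangle $(j,\ell^2)\in[\frac12,1]\times[0,1]$ it equals
$$\tfrac12a^2-ab+b^2,\quad\tfrac32a^2-2ab+b^2,\quad\tfrac94a^2-\tfrac32ab+\tfrac34b^2,\quad\tfrac{29}4a^2-\tfrac52ab+\tfrac34b^2.$$
Each of these is at least $\frac16(a^2+b^2)$, so the same holds for $Q$. Thus (20) holds with
$$y=\xi,\qquad\mathcal D=R+\frac{\nu_0}{\tau}\|v\|^2+\tfrac16(\|w\|^2+\|q\|^2).$$

Since $\tau/\nu_1\ge\tau/\nu_0\ge1/k\ge2$,
$$Y\ge R+\|v\|^2+\frac{\|w\|^2+\|q\|^2}{6k}.$$
Hence $\|r\|,\|u\|,\|v\|,\|w\|\le K\sqrt Y$. Using $x=\xi+r$, $m\le k$, $c\le1/k$ and (11), we obtain
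$$E_k(x)\le\tfrac12\|\xi\|^2+K(\|\xi\|Z+Z^2),\qquad cE_k(r)\le\frac Kk(\|w\|^2+k^2\|v\|^2)\le KY,$$
$$\Gamma(x,\xi)\le R+\nu_1\|\xi\|^2+\varepsilon\|u\|\|z\|\le K(\|\xi\|Z+Z^2).$$
This proves (21).

*Case 2: $m\le1/2\le k$.* Take $V=E_m(x)$, $y=z$ and $\omega=x+2mv$. Then (a) is clear. By (19) and (11),
$$V'\le-\nu\|z\|^2+\varepsilon\|u\|\|z\|-(1-m)\|u\|^2-m\|q\|^2+\langle p,\omega\rangle.\tag{23}$$
By (17), $\nu-\varepsilon^2/2\ge\nu_1$. So (20) holds with
$$\mathcal D=\tfrac12(\|u\|-\varepsilon\|z\|)^2+m\|q\|^2.$$
Since $Y\ge\mathcal D$ and $\varepsilon\le\tau$, we have $\|u\|+m\|v\|\le KZ$. As $x=z+u$, (21) follows.

*Case 3: $m>1/2$.* Take $y=z$, $\omega=x+2mv$, and
$$V=E_m(x)+cM(x),\qquad c=\frac{2m-1}{1-2\varepsilon}.$$
Here $\nu\ge m\bar\varepsilon^2\ge\varepsilon^2/2$. Thus (11) gives $0\le M(x)\le\langle u,z\rangle+\frac12\|u\|^2$, which proves (a).

By (17), $c\varepsilon=(2m-1)\bar\varepsilon\le2\tau^2\le\frac12$, so $2m-c=1-2c\varepsilon\ge0$. From (14), (19) and $\|x\|\le\|u\|+\|z\|$,
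$$\begin{aligned}V'&\le-\langle u,z\rangle-\|u\|^2-m\|v\|^2-(2m-c)\langle u,v\rangle+c\varepsilon\|v\|(2\|u\|+\|z\|)+\langle p,\omega\rangle\\&\le-\langle u,z\rangle-\|u\|^2-m\|v\|^2+\|u\|\|v\|+(2m-1)\bar\varepsilon\|v\|\|z\|+\langle p,\omega\rangle\\&=-R-(\nu-m\bar\varepsilon^2)\|z\|^2-(a^2-ab+mb^2)+\langle p,\omega\rangle,\end{aligned}$$
where now
$$R=\langle u,z\rangle-\nu\|z\|^2+\bar\varepsilon\|u\|\|z\|\ge0,\qquad a=\|u\|-\bar\varepsilon\|z\|,\qquad b=\|v\|-\bar\varepsilon\|z\|.$$
We have $\nu-m\bar\varepsilon^2\ge\nu_1$ and $|ab|\le\frac34(a^2+mb^2)$. Hence (20) holds with $\mathcal D=R+\frac14(a^2+mb^2)$.

By (17), $Y\ge m\mathcal D$ and $m\bar\varepsilon\le\tau$. Therefore $\sqrt m\|u\|+m\|v\|\le KZ$. Since $c\le2m$, we also get
$$cM(x)\le2mR+2m\nu\|z\|^2+m\|u\|^2\le KZ^2.$$
This gives (21) and completes the proof. ∎

The main result follows.

**Theorem 1** *There is an absolute constant $K$ with the following property. Under (A1)–(A3), (B1) and (B2), every strong global solution of (3) satisfies*
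$$\|x(t)-x^*\|+\|\dot x(t)\|\le\kappa\big(\|x_0-x^*\|+\|v_0\|\big)e^{-\theta t}\quad\forall t\ge0,$$
*where $\kappa$ depends only on $\delta,L,\lambda,\alpha(\cdot),\beta(\cdot)$, and*
$$\theta=\frac{\beta_\infty}{\alpha_\infty}\cdot\frac{\lambda(\delta-\delta_0)}{1+K\sqrt{\delta/L}}.$$

*Proof* The constants in Proposition 2 do not depend on $s_0$ or on the trajectory. Choose $s_0$ with $K_1\eta\le\tau$ on $[s_0,\infty)$. By (b) and (c),
$$V'\le-\frac{2(1-\tau)^2\nu_0}{1+K\tau}\,V.$$
Since $(1-\tau)^{-2}\le1+6\tau$ for $\tau\le\frac12$, the factor $(1-\tau)^2$ can be removed by enlarging $K$. By (a),
$$\|x(s)\|+\|v(s)\|\le K_1\big(\|x(s_0)\|+\|v(s_0)\|\big)\exp\Big(-\frac{\nu_0(s-s_0)}{1+K\tau}\Big)\quad\forall s\ge s_0.$$
On $[0,s_0]$, Gronwall's lemma and $\|u\|\le3\|x\|$ bound $\|x\|+\|v\|$ by a fixed multiple of its initial value. Returning to the time $t$ proves the claim. ∎

**Corollary 1** *Assume (A1)–(A3), $L\ge4\delta$ and*
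$$0<\lambda<\frac{\sqrt\delta}{L(\sqrt L+2\sqrt\delta)}.\tag{24}$$
*Then (B2) holds for all sufficiently small $m>0$. Moreover, $x^*$ is globally exponentially stable for the first order system (2).*

*Proof* Condition (24) is (6) with $m=0$, which gives the first claim. A solution of (2) is $C^1$ and has $v=-u$. Put $s=t$, $m=0$ and $p=q=0$. Then $E_\mu(a)=\frac12\|a\|^2$, and (18) remains true. Cases 1 and 2 of Proposition 2 apply unchanged with $s_0=0$. They give $V\ge\frac12\|x\|^2$, $V(0)\le K_1\|x(0)\|^2$ and $V'\le-2\nu_1V/(1+K\tau)$. ∎

The bound (24) exceeds $4\delta/L^2$ when $L\ge30\delta$, and the ratio grows like $\frac14\sqrt{L/\delta}$.

*Remark 2* (i) In [11, Theorem 2], $\alpha$ is nonincreasing with $\inf\alpha>1$, and $\beta/\alpha$ is positive and nondecreasing. Moreover $2\beta\le(1-\frac{\lambda L^2}{4\delta})(\alpha^2-\alpha)$. These conditions imply (B1) and (5).

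If $L\ge64\delta$, then (5) gives $m\lambda L^2\le\delta/2$, $\lambda L\le1/16$ and $\lambda^2L^3\le\delta/4$. Hence $\delta_0\le\frac{48}{49}\delta$, so the whole parameter range of [11] satisfies (B2).

(ii) The exponent obtained in [11] is at most $\frac12\min\{1,\alpha_\infty-1\}\le(\alpha_\infty-1)/\alpha_\infty$. Condition (i) of that theorem bounds this by $(\lambda\delta)^2\beta_\infty/\alpha_\infty$.

(iii) Inequality (23) needs neither (A3) nor (B2). If $\lambda L^2<4(1-m)\delta$, its quadratic part is negative definite in $(\|z\|,\|u\|,\|q\|)$, and (4) bounds $\|u\|$ by a multiple of $\|x\|$. The proof of Theorem 1 then gives exponential stability under (A1), (A2) and (B1). This is the classical cocoercivity argument of [2, 4], and it covers (5) for all $\delta$ and $L$.

## 5 Sharpness of the parameter conditions

Both examples have $H=C=\mathbb C$, viewed as a real plane with $\langle x,y\rangle=\operatorname{Re}(\bar xy)$, and $x^*=0$. The first is the usual rotation test (compare [2]).

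**Proposition 3** *Let $0<\delta<L$ and $\lambda>0$. Let $\alpha,\beta>0$ be constant, and put $m=\beta/\alpha^2$ and $\delta_1=m\lambda(L^2-\delta^2)$. There is a variational inequality satisfying (A1) and (8) for which (3) has a solution with $\|x(t)\|=e^{-\theta t}$, where*

(i) *$\theta\le0$ if $\delta_1\ge\delta$;*

(ii) *$\displaystyle\theta\le\frac\beta\alpha\,\lambda(\delta-\delta_1)\Big(1+\frac{4\delta^2}{L^2-\delta^2}\Big)$ if $\delta_1<\delta$.*

*Proof* Put $b=\sqrt{L^2-\delta^2}$ and $F(x)=(\delta+ib)x$. This map is $\delta$-strongly monotone and $L$-Lipschitz. In the time $s=\beta t/\alpha$, the curve $e^{\zeta s}$ solves (3) if
$$m\zeta^2+\zeta+\lambda(\delta+ib)=0.$$
The roots sum to $-1/m$, so one of them is $\zeta=-\gamma+i\chi$ with $m\gamma\le\frac12$. Take $\theta=\gamma\beta/\alpha$. The imaginary and real parts of the equation are
$$(1-2m\gamma)\chi=-\lambda b,\qquad\gamma(1-m\gamma)=\lambda\delta-m\chi^2.$$
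There is nothing to prove if $\gamma\le0$. If $\gamma>0$, then $|\chi|\ge\lambda b$, so
$$0<\gamma(1-m\gamma)\le\lambda(\delta-\delta_1).$$
This forces $\delta_1<\delta$, proving (i). It also gives $m\gamma\le2m\lambda\delta\le2\delta^2/b^2$. Now (ii) follows from $(1-m\gamma)^{-1}\le1+2m\gamma$. ∎

In this example, strong enough damping restores stability at any step size. In the next one it does not.

**Theorem 2** *Let $L\ge200\delta>0$. There is a bifunction on the plane satisfying (A1) and (8), hence also (A2) and (A3), with the following property. For every*
$$\lambda\ge8\sqrt{\delta/L^3}$$
*and all locally integrable $\alpha,\beta\ge0$, the solution of (3) with $v_0=0$ satisfies $\|x(t)-x^*\|\ge\|x_0-x^*\|$ for all $t\ge0$. For these $\lambda$, the solutions of (2) stay at constant distance from $x^*$.*

*Proof* *Step 1: construction.* Choose $\varphi\in(0,\pi/2)$ with $\cos\varphi=1-10\delta/L\ge0.95$. Put
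$$a=\tfrac12(1-\cos\varphi)=\frac{5\delta}L,\qquad b=\tfrac12\sin\varphi,\qquad d_0=i,\qquad d_1=a+i(1+b).$$
Let $S$ be the intersection of the closed discs of radius $\frac12$ centred at $d_1-\frac12$ and $d_0+\frac12$. It is a lens with tips $d_0$ and $d_1$. Let $\sigma(w)=\max_{d\in S}\langle d,w\rangle$. For $w=e^{i\vartheta}$, the unique maximizer is
$$d(\vartheta)=\begin{cases}d_0,&-\pi\le\vartheta\le-\varphi,\\d_1-\frac12+\frac12e^{i\vartheta},&-\varphi\le\vartheta\le0,\\d_1,&0\le\vartheta\le\pi-\varphi,\\d_0+\frac12+\frac12e^{i\vartheta},&\pi-\varphi\le\vartheta\le\pi.\end{cases}$$
The periodic extension of $d$ is $\frac12$-Lipschitz. We also have $a\le b\le\frac12$, $\sigma(1)=a$, and
$$S\subset[0,a]+i[1,1+b],\qquad\max_{d\in S}|d|=|d_1|\le1+\sqrt a\le\tfrac76.\tag{25}$$
Define
$$g(x,y)=\sigma(\bar xy)-a|x|^2,\qquad f=\frac{3L}5\,g.$$
Then $g(x,x)=0$, and $g(x,\cdot)$ is convex and continuous. Since $g(0,\cdot)=0$, the origin solves $EP(f,C)$.

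*Step 2: Antipin's condition.* For $y\ne0$,
$$\nabla_yg(x,y)=x\,d(\arg y-\arg x),$$
with value $0$ at $x=0$. The gradient of $\arg x$ has norm $1/|x|$. By (25), the displayed map is therefore Lipschitz in $x$ with constant $\frac76+\frac12=\frac53$. Hence $g(x,\cdot)-g(\tilde x,\cdot)$ is $\frac53|x-\tilde x|$-Lipschitz, and $f$ satisfies (8).

*Step 3: strong pseudo-monotonicity.* We show that $g$ has modulus $a/3$, so that $f$ has modulus $\delta$. Suppose $g(x,y)\ge0$. If $x=0$, then $g(y,0)=-a|y|^2$, which suffices.

Otherwise, since $g(cx,cy)=|c|^2g(x,y)$ for $c\in\mathbb C$, we may take $x=1$ and $y=\varrho e^{i\vartheta}$ with $|\vartheta|\le\pi$. Write $n_\pm=\sigma(e^{\pm i\vartheta})$. The hypothesis means that $n_+>0$ and $\varrho\ge a/n_+$. We must show that
$$\frac1\varrho\Big(g(y,1)+\frac a3|y-1|^2\Big)=n_--\frac{2a}3\varrho-\frac{2a}3\cos\vartheta+\frac a{3\varrho}\le0.$$
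This expression decreases in $\varrho$. It is thus enough to check $\varrho=a/n_+$, where the claim becomes
$$n_++n_-\le\frac23\Big(n_++\frac{a^2}{n_+}+a\cos\vartheta\Big).\tag{26}$$

First let $\cos\vartheta\le0$. By (25) and $n_+>0$, we have $\sin\vartheta>0$, $n_+\le2\sin\vartheta$ and $n_-\le-\sin\vartheta$. So the left side of (26) is at most $n_+/2$. The right side is at least $n_+/2$, because $a\le n_+/4+a^2/n_+$.

Now let $t=|\vartheta|\le\pi/2$. The formula for $d$ gives $\sigma(e^{it})=a\cos t+(1+b)\sin t$. Since $S$ lies in the disc centred at $d_1-\frac12$,
$$\sigma(e^{-it})\le a\cos t-(1+b)\sin t+\tfrac12(1-\cos t).$$
Hence
$$n_++n_-\le2a\cos t+\tfrac12(1-\cos t)\le2a\cos t+\tfrac12\sin^2t.$$
From $a\le b$ and $1-\cos t\le\sin t$ we get $\sigma(e^{it})\ge a+\sin t$. From (25) we get $\sigma(e^{-it})\le a-\sin t$. Thus $|n_+-a|\ge\sin t$ for either sign of $\vartheta$. As $n_+\le\frac76$, the right side of (26) equals
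$$\frac23\Big(\frac{(n_+-a)^2}{n_+}+2a+a\cos t\Big)\ge\tfrac47\sin^2t+2a\cos t.$$
This proves (26).

*Step 4: the trajectories.* Put $\hat\lambda=3\lambda L/5$. Then
$$\hat\lambda\ge4.8\sqrt{\delta/L}\ge\frac{\sqrt{20\delta/L}}{0.95}\ge\tan\varphi.$$
For $x\ne0$, the point $z=(1-i\hat\lambda)x$ satisfies $\arg(\bar xz)\in(-\pi/2,-\varphi]$. Hence $\nabla_yg(x,z)=ix$, and $\hat\lambda\nabla_yg(x,z)+z-x=0$. It follows that $x-\psi_\lambda(x)=i\hat\lambda x$, which is orthogonal to $x$. Thus (2) preserves $|x|$.

Along (3), the function $h=\frac12|x|^2$ satisfies $\ddot h+\alpha\dot h=|\dot x|^2\ge0$. Therefore $\dot h(t)\exp\int_0^t\alpha$ is nondecreasing. If $v_0=0$, this gives $\dot h\ge0$ for all $t$. ∎

**Corollary 2** *Let $\alpha,\beta>0$ be constant and $m=\beta/\alpha^2$. Consider the class of all problems satisfying (A1)–(A3) with given $\delta$ and $L$.*

(i) *Let $L\ge200\delta$ and $\Lambda=\lambda L^2(m+\lambda L)/\delta$. If $\Lambda\le3/4$, then (3) is globally exponentially stable for every problem in the class. If $\Lambda\ge66$, some problem has a trajectory that does not converge to $x^*$.*

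(ii) *Let the parameters vary so that $\delta/L\to0$, $\lambda^2L^3/\delta\to0$ and $m\lambda L^2/\delta\to\rho$. If $\rho>1$, convergence eventually fails for some problem in the class. If $\rho<1$, let $\theta^*$ be the supremum of those $\theta$ for which all trajectories of all problems in the class satisfy $\|x(t)-x^*\|=O(e^{-\theta t})$. Then*
$$\theta^*=(1-\rho+o(1))\,\frac{\lambda\delta\beta}{\alpha}.$$

*Proof* (i) If $\Lambda\le3/4$, then $(\lambda L)^2\le3/800$, so $(1-2\lambda L)^2>3/4$ and Theorem 1 applies. If $\Lambda\ge66$, then either $\lambda^2L^3\ge64\delta$ or $m\lambda L^2\ge2\delta$. Apply Theorem 2 in the first case and Proposition 3(i) in the second.

(ii) The hypotheses give $\lambda L\to0$, $\delta_0/\delta\to\rho$ and $\delta_1/\delta\to\rho$. For $\rho>1$, use Proposition 3(i). For $\rho<1$, Theorem 1 and Proposition 3(ii) give matching bounds on $\theta^*$. ∎

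*Remark 3* Three questions remain open. The critical step size is located only between $(1-o(1))\sqrt{\delta/L^3}$ and $8\sqrt{\delta/L^3}$ as $\delta/L\to0$. The bifunction in Theorem 2 is not affine in $y$, so variational inequalities may admit larger steps. Finally, we do not know how much of Theorem 1 holds without (A3), beyond the range in Remark 2(iii).

## References

1. A. S. Antipin: The convergence of proximal methods to fixed points of extremal mappings and estimates of their rate of convergence. Comput. Math. Math. Phys. 35 (1995), 539–551
2. H. Attouch, P. E. Maingé: Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects. ESAIM Control Optim. Calc. Var. 17 (2011), 836–857
3. E. Blum, W. Oettli: From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994), 123–145
4. R. I. Boţ, E. R. Csetnek: Second order forward-backward dynamical systems for monotone inclusion problems. SIAM J. Control Optim. 54 (2016), 1423–1443
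5. M. Fukushima: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53 (1992), 99–110
6. N. T. T. Ha, J. J. Strodiot, P. T. Vuong: On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities. Optim. Lett. 12 (2018), 1625–1638
7. P. V. Hai, P. T. Vuong: A third-order dynamical system for solving generalized monotone equations. arXiv:2406.00705
8. X. Hu, J. Wang: Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network. IEEE Trans. Neural Netw. 17 (2006), 1487–1499
9. G. Mastroeni: Gap functions for equilibrium problems. J. Glob. Optim. 27 (2003), 411–426
10. N. Meher, A. A. Panda, S. Pani: Continuous-time dynamics for strongly pseudomonotone variational inequalities and monotone inclusions with stochastic perturbations. arXiv:2612.07633 (2026)
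11. L. V. Vinh, V. N. Tran, P. T. Vuong: A second-order dynamical system for equilibrium problems. Numer. Algorithms 91 (2022), 327–351
12. P. T. Vuong: A second order dynamical system and its discretization for strongly pseudo-monotone variational inequalities. SIAM J. Control Optim. 59 (2021), 2875–2897
13. P. T. Vuong, J. J. Strodiot: A dynamical system for strongly pseudo-monotone equilibrium problems. J. Optim. Theory Appl. 185 (2020), 767–784
14. Y. S. Xia: Further results on global convergence and stability of globally projected dynamical systems. J. Optim. Theory Appl. 122 (2004), 627–649
15. G. Zames, P. L. Falb: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968), 89–108
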